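\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\allowdisplaybreaks[1]

\begin{document}

\title{Setup-inventory games and counter machines: undecidability in cooperative lot-sizing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola et al. (2008) described the games that arise from cooperation in the Wagner--Whitin model without setup costs. We show that no effective description exists once setup costs are restored. Fix a sufficiently large number of players, and allow any finite horizon and time-dependent costs. Then it is undecidable whether an integer-valued game is a setup-inventory game, that is, a game of firms that share their technologies and may backlog demand. It is also undecidable whether a linear inequality holds for all economic lot-sizing games, in which the firms have equal costs and cannot backlog. Neither class is semialgebraic, and the horizon needed to generate a setup-inventory game has no computable bound.

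\textbf{Key words:} setup-inventory games -- economic lot-sizing games -- totally balanced games -- undecidability

\textbf{AMS Subject classification:} 91A12, 90B05, 03D35
\end{abstract}

\section{Introduction}

This paper concerns the cooperative games generated by the lot-sizing model of Wagner and Whitin (1958) and by its extension to backlogging (Zangwill 1969). Several firms need a single product in known amounts over finitely many periods. They pay a setup cost whenever they produce, and unit costs for production, holding and backlogging. A coalition pools its demands and uses the lowest costs available to its members. Its optimal cost defines a game with transferable utility.

A basic question about any such model is which games it generates, since the answer tells what the model implies about the costs of coalitions. The classical answers are simple. Market games are the totally balanced games (Shapley and Shubik 1969), and flow games are the non-negative totally balanced games (Kalai and Zemel 1982). Risk allocation games also coincide with the totally balanced games (Cs\'{o}ka et al. 2009). Lot-sizing without setup costs gives the production-inventory games (PI-games) of Guardiola et al. (2009). Guardiola et al. (2008) describe this class by means of population monotonic allocation schemes, whose existence is a linear programming problem (Sprumont 1990; Norde and Reijnierse 2002).

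With setup costs, the literature has concentrated on stability. Van den Heuvel et al. (2007) introduced economic lot-sizing games (ELS-games), with equal costs for all firms and no backlogging, and proved that they are balanced. Chen and Zhang (2016) and Gopaladesikan et al. (2012) compute core allocations in polynomial time. Xu and Yang (2009) study cross-monotonic cost shares. Guardiola et al. (2021) defined setup-inventory games (SI-games), which include both PI-games and ELS-games, and showed that they are totally balanced. To our knowledge, no characterization of ELS-games or of SI-games has been given.

We prove that the expected kind of characterization does not exist. In the following results the number of players is fixed and sufficiently large, the horizon is unrestricted, and costs may vary over time.
\begin{itemize}
\item Deciding whether an integer-valued game is an SI-game is equivalent to the halting problem (Theorem \ref{t:rec}). The number of periods needed to generate such a game has no computable bound (Corollary \ref{c:rec}).
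\item It is undecidable whether a linear inequality with integer coefficients holds for all ELS-games. The same is true if the firms have equal costs and may backlog (Theorem \ref{t:ineq}).
\item None of these classes is semialgebraic (Corollaries \ref{c:rec} and \ref{c:ineq}). So none is defined by finitely many linear or polynomial conditions, even with auxiliary variables such as core allocations or allocation schemes.
\end{itemize}
We know of no earlier result of this type for a class of Operations Research games. Undecidability is known for inequalities between graph homomorphism densities (Hatami and Norine 2011) and for conditional information inequalities (Li 2023). Grabisch and Tiwary (2026) prove hardness results for membership and validity in some polyhedral cones of games, where both problems are decidable.

The idea is to use the planning horizon as the record of a computation. Suitable linear equations on the game force the costs of the players to alternate in time and to match in amount, in \emph{every} situation that generates the game. The matched amounts behave as the registers of a machine. Three ingredients are borrowed. Cutting plans at well-chosen periods goes back to the planning horizon theorem of Wagner and Whitin (1958). Our matching conditions imitate zero tests in Petri nets (see Peterson 1981). The simulation of machines by piecewise linear systems is standard (see Koiran et al. 1994). What is new is that lot-sizing games can both enforce and realize such systems.

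Section \ref{s:pre} fixes the notation and Section \ref{s:splice} proves an exchange property of production plans. Section \ref{s:aut} develops the machines that we simulate. Sections \ref{s:si} and \ref{s:els} treat SI-games and ELS-games, respectively. Some open questions close the paper.

\section{\label{s:pre}Preliminaries}

A cost game on a finite set $N$ of $n$ players is a function $c:2^N\to\mathbb{R}$ with $c(\varnothing)=0$. We regard it as a point of $\mathbb{R}^{2^n-1}$ and write $c(i)$ for $c(\{i\})$. For a vector $x$ we put $x(S)=\sum_{i\in S}x_i$ and $\|x\|=\sum_i|x_i|$. For a number $x$ we put $x^+=\max\{x,0\}$.

An \emph{SI-situation} consists of a horizon $T$ and, for each player $i$ and period $t$, an integer demand $d_t^i\geq0$ and real costs $K_t^i,p_t^i,h_t^i,b_t^i\geq0$. Here $K_t^i$ is the setup cost and $p_t^i$ is the unit production cost. The holding cost $h_t^i$ is paid to move a unit from $t$ to $t+1$, and the backlogging cost $b_t^i$ to move it from $t+1$ to $t$. A nonempty coalition $S$ has demand $d_t^S=\sum_{i\in S}d_t^i$. Its costs $K_t^S,p_t^S,h_t^S,b_t^S$ are the minima over its members. Put
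\[
\delta^S(s,t)=\begin{cases}h_s^S+\dots+h_{t-1}^S&\text{if }s\leq t,\\ b_t^S+\dots+b_{s-1}^S&\text{if }s>t,\end{cases}
\qquad \pi^S(s,t)=p_s^S+\delta^S(s,t).
\]
Then
\begin{equation}\label{e:tri}
\pi^S(s,t)\leq\pi^S(s,\tau)+\delta^S(\tau,t),
\end{equation}
with equality if $\tau$ lies weakly between $s$ and $t$.

A \emph{plan} is a set $A$ of periods in which a setup is made. Each demand is served from its cheapest source, at unit cost $y_t^S(A)=\min_{s\in A}\pi^S(s,t)$. The \emph{profile} of $A$ for $S$ is the vector
\[
\nu_A^S(t)=K_t^S\,\mathbf{1}_{\{t\in A\}}+d_t^S\,y_t^S(A),\qquad t=1,\dots,T,
\]
where $\min\varnothing=\infty$ and $0\cdot\infty=0$. The \emph{SI-game} of the situation is
\[
c(S)=\min_A\|\nu_A^S\|.
\]
As there are no capacities, this is the value of the usual integer program (Guardiola et al. 2021). It is a \emph{PI-game} if all setup costs vanish, and a \emph{common-cost game} if all players have the same costs. An \emph{ELS-game} is a common-cost game in which backlogging is forbidden.

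In constructions, a cost $\infty$ stands for a number so large that it is never paid in an optimal plan. Rational demands are allowed, because we can multiply all demands by an integer and divide $p,h,b$ by it. The formula for $c$ also makes sense for real demands, and we say explicitly when these are admitted.

The SI-games on $N$ form a convex cone. Indeed, costs can be scaled, and two situations can be placed one after the other with $h=b=\infty$ between them, as in Guardiola et al. (2008). Each of the classes above is closed under taking subgames and under adding null players.

A set is \emph{r.e.-complete} if it is recursively enumerable and every recursively enumerable set is many-one reducible to it. Such a set is undecidable. A subset of $\mathbb{R}^m$ is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. By Tarski (1951), projections of semialgebraic sets are semialgebraic, and the first-order theory of the real field is decidable.

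A \emph{counter machine} has finitely many states and finitely many counters, which hold non-negative integers. In each state but the halting one it executes one instruction and moves to a prescribed state. An instruction is either an increment of a counter or a test. A test has one branch for a zero counter and another, which decrements the counter, for a positive one. By Minsky (1967) there is a deterministic counter machine for which
\[
H=\{k\geq0:\text{the machine halts when started with counters }(k,0,\dots,0)\}
\]
is r.e.-complete. We fix this machine throughout.

\section{\label{s:splice}Splicing production plans}

We begin with two elementary properties of plans.

\begin{lemma}\label{l:basic}
Let $W$ be a coalition.
\begin{enumerate}
\item[(i)] Let $S_1,\dots,S_m$ be a partition of $W$, let $A_1,\dots,A_m$ be plans, and let $A$ be their union. Then $\nu_A^W\leq\sum_i\nu_{A_i}^{S_i}$ in every period. With common costs it suffices that $W\subseteq\bigcup_iS_i$.
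\item[(ii)] Call $t\in A$ \emph{superfluous} in a plan $A$ if $y_t^W(A)<p_t^W$. The setup costs $K_t^W$ of the superfluous periods add up to at most $\|\nu_A^W\|-c(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the costs of $W$ are at most those of $S_i$, and $A\supseteq A_i$. Hence $y_t^W(A)\leq y_t^{S_i}(A_i)$, and the claim follows.

For (ii), let $t$ be superfluous and take $s\in A$ with $\pi^W(s,t)<p_t^W$. By (\ref{e:tri}), $\pi^W(s,\tau)<\pi^W(t,\tau)$ for all $\tau$. So a superfluous period is never a cheapest source, and all such periods can be deleted together without changing any $y_\tau^W(A)$.
\end{proof}

Let $A_1,A_2$ be plans for $W$. A period $t$ is a \emph{joint} if the two plans have a common cheapest source for it, that is, if
\[
\pi^W(s,t)=y_t^W(A_1)=y_t^W(A_2)\quad\text{for some }s\in A_1\cap A_2.
\]
For instance, a period of $A_1\cap A_2$ that is superfluous in neither plan is a joint. For a set $J$ of periods, let $\mathcal{G}(J)$ be the partition of the horizon into intervals obtained by cutting just before each element of $J$.

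The next result turns a statement about total costs into one about each interval.

\begin{proposition}\label{p:splice}
Let $A_1,A_2$ be plans for $W$ with finite profiles $\nu_1,\nu_2$, and let $J$ be a set of joints. Then
\[
\sum_{G\in\mathcal{G}(J)}|\nu_1(G)-\nu_2(G)|\leq\|\nu_1\|+\|\nu_2\|-2c(W).
\]
\end{proposition}

\begin{proof}
We omit the superscript $W$. For each $G$ choose $i(G)\in\{1,2\}$ minimizing $\nu_i(G)$, and let $A=\bigcup_G(A_{i(G)}\cap G)$. Note that $A\supseteq A_1\cap A_2$.

Take $t\in G$ with positive demand, and let $s$ be a cheapest source for $t$ in $A_{i(G)}$. If $s\in G$, then $s\in A$. Otherwise some $\tau\in J$ lies weakly between $s$ and $t$. Let $s'\in A_1\cap A_2$ be a common cheapest source for $\tau$. By (\ref{e:tri}),
\[
\pi(s',t)\leq\pi(s',\tau)+\delta(\tau,t)\leq\pi(s,\tau)+\delta(\tau,t)=\pi(s,t).
\]
In both cases $y_t(A)\leq y_t(A_{i(G)})$. Therefore
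\[
c(W)\leq\|\nu_A\|\leq\sum_G\min\{\nu_1(G),\nu_2(G)\},
\]
which is equivalent to the claim.
\end{proof}

\section{\label{s:aut}Linear automata}

This section does not involve games. It defines the systems to be simulated, shows how to recover their behavior from a sequence of weighted letters, and encodes the counter machine.

A \emph{linear automaton} is a finite directed graph, possibly with loops and parallel arcs, with the following data.
\begin{itemize}
\item There are a source $\alpha$ with no entering arcs and a sink $\omega\neq\alpha$ with no leaving arcs.
\item Each vertex has its own nonempty finite set of \emph{registers}. The source and the sink have one register each.
\item Each arc $e$ has its own nonempty finite set of \emph{variables} and two non-negative integer matrices $I_e,O_e$ without zero columns. Their columns are indexed by the variables of $e$. The rows of $I_e$ are indexed by the registers of the tail of $e$, and those of $O_e$ by the registers of its head.
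\end{itemize}
Thus $e$ can transform the register contents $I_ex$ into $O_ex$, for any $x\geq0$.

A \emph{trajectory} is a directed walk $e_1,\dots,e_m$ together with non-negative vectors $x^1,\dots,x^m$, where $x^j$ is indexed by the variables of $e_j$. Its \emph{error} is
\[
\|I_{e_1}x^1\|+\sum_{j=1}^{m-1}\|O_{e_j}x^j-I_{e_{j+1}}x^{j+1}\|+\|O_{e_m}x^m\|,
\]
where the first term is omitted if the walk starts at $\alpha$, and the last if it ends at $\omega$. Its \emph{flow} is $f=\sum_jx^j$, each $x^j$ being extended by zeros to all variables. A \emph{run} is a trajectory with zero error and nonzero flow. Since there are no zero columns, all vectors of a run are nonzero, and its walk goes from $\alpha$ to $\omega$.

An automaton is \emph{elementary} if all matrix entries are $0$ or $1$, there are no loops, and no two arcs join the same two vertices, in either direction.

\begin{lemma}\label{l:elem}
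For every linear automaton $\Pi$ there is an elementary automaton $\Pi'$, whose variables include those of $\Pi$, with the following properties.
\begin{enumerate}
\item[(i)] A run of $\Pi$ gives a run of $\Pi'$ when each vector $x$ on an arc $e$ is replaced by three vectors $I_e''x,\,x,\,O_e''x$, where $I_e'',O_e''$ are fixed $0/1$ matrices.
\item[(ii)] For every trajectory of $\Pi'$ there is a trajectory of $\Pi$ with no larger error and with the same flow on the variables of $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Factor $I_e=I_e'I_e''$ through the set of triples $(r,a,l)$ with $1\leq l\leq(I_e)_{ra}$. The matrix $I_e''$ copies the variable $a$ to each triple $(r,a,l)$, and $I_e'$ adds this triple to the register $r$. Each column of $I_e'$ has a single $1$, so $I_e'$ does not increase norms. Factor $O_e=O_e'O_e''$ likewise. Replace $e$ by a path of three arcs through two new vertices, with matrices $(I_e',\mathrm{Id})$, $(I_e'',O_e'')$ and $(\mathrm{Id},O_e')$. The result is elementary and satisfies (i).

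For (ii), complete the first and last paths of the trajectory with zero vectors. This does not change the error. Then keep only the middle vectors. If $x,y,\tilde y,\tilde x$ are consecutive vectors and $x,\tilde x$ are middle ones, then
\[
\|Ox-\tilde I\tilde x\|\leq\|O''x-y\|+\|O'y-\tilde I'\tilde y\|+\|\tilde y-\tilde I''\tilde x\|.
\]
The two end terms of the error are bounded in the same way.
\end{proof}

Fix an elementary automaton. We attach two \emph{terminal arcs}, one entering $\alpha$ and one leaving $\omega$. Each is incident with only that vertex and has a single variable, with matrix $(1)$. Terminal arcs are not used in trajectories. Let $M$ be the set of all variables, including the two terminal ones. For a register $r$ of a vertex $q$ define
\begin{align*}
P_r&=\{a\in M: a\text{ belongs to an arc }e\text{ entering }q,\ (O_e)_{ra}=1\},\\
Q_r&=\{a\in M: a\text{ belongs to an arc }e\text{ leaving }q,\ (I_e)_{ra}=1\},\\
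B_q&=\{a\in M: a\text{ belongs to an arc not incident with }q\}.
\end{align*}
These three sets are pairwise disjoint.

A \emph{word} is a finite sequence of letters, each consisting of an element of $M$ and a non-negative weight. A \emph{$q$-segment} is a maximal nonempty interval of the word with no letter from $B_q$. Its \emph{imbalance} is the sum, over the registers $r$ of $q$, of the absolute difference between the weights of $P_r$ and of $Q_r$ in the segment. The imbalance of the word is the sum of these numbers over all $q$ and all $q$-segments.

\begin{proposition}\label{p:word}
Let $\rho$ be the number of registers of an elementary automaton. For every word with imbalance $\varepsilon$ there are finitely many trajectories, with total error at most $(1+4\rho)\varepsilon$, whose total flow on each nonterminal variable equals the total weight of that variable in the word.
\end{proposition}

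\begin{proof}
A \emph{block} is a maximal interval of letters whose variables belong to one arc $e$. Adding weights gives it a vector $x$, with
\[
\|x\|\leq\|I_ex\|\leq\rho\|x\|,\qquad\|x\|\leq\|O_ex\|\leq\rho\|x\|.
\]
A $q$-segment is a union of blocks. Its imbalance is $\|\sum O_ex-\sum I_ex\|$, where the first sum is over its blocks entering $q$ and the second over those leaving $q$.

Call a nonterminal block \emph{loose} if it is a segment by itself, and \emph{firm} otherwise. The loose blocks have total weight at most $\varepsilon$. Make each of them a trajectory of length one. These trajectories have total error at most $2\rho\varepsilon$.

Consider a firm block on an arc from $q$ to $q'$. It has a neighboring block in its $q$-segment and a neighboring block in its $q'$-segment. No other arc is incident with both $q$ and $q'$. Hence these neighbors lie on opposite sides, and the firm block is at an end of both segments. In particular, every segment contains at most two firm blocks.

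Let $G$ be a $q$-segment with $q\notin\{\alpha,\omega\}$. It contains no terminal block. Let $\varepsilon_G$ be its imbalance plus $\rho$ times the weight of its loose blocks. If $G$ has one firm block entering $q$ and one leaving $q$, link the former to the latter. The output of the former and the input of the latter differ by at most $\varepsilon_G$ in norm. Otherwise the firm blocks of $G$ all enter $q$ or all leave $q$. By non-negativity, the norms of their outputs, or of their inputs, then add up to at most $\varepsilon_G$.

Every firm block has at most one successor and at most one predecessor. Its two segments extend in opposite directions, so consecutive links move the same way along the word and form no cycle. The links therefore split the firm blocks into trajectories, of total error at most $\sum_G\varepsilon_G$. Each loose block lies in two segments, so this sum is at most $\varepsilon+2\rho\varepsilon$.
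\end{proof}

We now encode the counter machine in an automaton $\Pi_\lambda$, for $\lambda\in\{1/2,2\}$. Its vertices are $\alpha$, $\omega$, a vertex $\beta$ with four registers, and the states of the machine. Each state has registers $(u;\xi;\zeta)$, where $u$ is a unit, $\xi$ has one coordinate per counter, and $\zeta$ is a spare register. We display an arc as $I_ex\mapsto O_ex$, the letters being its variables, and write $\mathbf{1}_l$ for the $l$th unit vector.
\begin{enumerate}
\item[(a)] From $\alpha$ to $\beta$: \ $u\mapsto(u,u,u,0)$.
\item[(b)] A loop at $\beta$: \ $(u,v,w,\xi_1)\mapsto(u,v/2,w/4,\xi_1+u)$.
\item[(c)] Two parallel arcs from $\beta$ to the initial state, one \emph{marked} and one \emph{unmarked}: \ $(u,v,w,\xi_1)\mapsto(u;\xi_1,0,\dots,0;v+w)$.
\item[(d)] For an increment of counter $l$: \ $(u;\xi;\zeta)\mapsto\lambda(u;\xi+u\mathbf{1}_l;\zeta)$.

For the positive branch of a test of $l$: \ $(u;\xi+u\mathbf{1}_l;\zeta)\mapsto\lambda(u;\xi;\zeta)$.

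For its zero branch: \ $(u;\xi;\zeta)\mapsto\lambda(u;\xi;\zeta)$, with $0$ in place of the variable $\xi_l$.

These arcs join the states prescribed by the machine.
\item[(e)] From the halting state to $\omega$: \ $(u;\xi;\zeta)\mapsto u+\sum_l\xi_l+\zeta$.
\end{enumerate}
In (b) and (d) we multiply both matrices by $4$. This makes them integral and leaves the set of pairs $(I_ex,O_ex)$ unchanged. The variables $u,v,w$ of the marked arc are named $1,2,3$.

A run starts with some $u>0$ and uses the loop some number $k$ of times. From then on $\xi/u$ is the vector of counters of the machine on input $k$, and only the correct branch of a test is available. This proves the first part of the next lemma. For its last part, put
\[
\ell_k(f)=\tfrac18\,4^{-k}f_1-\bigl(f_3-2^{1-k}f_2+4^{-k}f_1\bigr).
\]
The coefficients of $\ell_k$ are at most $2$ in absolute value, and for integers $j\geq0$,
\begin{equation}\label{e:ell}
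\ell_k(1,2^{-j},4^{-j})=\tfrac18\,4^{-k}-(2^{-j}-2^{-k})^2>0\iff j=k.
\end{equation}

\begin{lemma}\label{l:mach}
\begin{enumerate}
\item[(i)] The automaton $\Pi_\lambda$ has one marked and one unmarked run for each $k\in H$ and each initial value $u>0$, and no other runs. They are rational if $u=1$. The flow $(f_1,f_2,f_3)$ is $u(1,2^{-k},4^{-k})$ for the marked run and zero for the unmarked one.
\item[(ii)] If $\lambda=1/2$ and $u=1$, these runs satisfy $\|f\|=O((k+1)^2)$.
\item[(iii)] If $\lambda=2$ and $k\notin H$, every trajectory with flow $f$ and error $\varepsilon$ satisfies $\ell_k(f)\leq(k+3)\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (ii), the $k+1$ register vectors at $\beta$ have norm at most $k+3$. After $i$ instructions the register vector has norm at most $(k+i+3)2^{-i}$. Sum these bounds and use $\|x\|\leq\|I_ex\|$.

For (iii), we may assume that the trajectory uses the marked arc, which it can do only once. If it starts at $\beta$, prepend arc (a) with value zero, which leaves the error unchanged. Let $u_0$ be the value on (a) and $j$ the number of loops. Call the passage from the output of one arc to the input of the next a \emph{jump}. The jumps have total norm at most $\varepsilon$. The loop does not increase distances in the first three coordinates, so $(f_1,f_2,f_3)$ is within $\varepsilon$ of $u_0(1,2^{-j},4^{-j})$. By (\ref{e:ell}), $\ell_k(f)\leq2\varepsilon$ if $j\neq k$, and $\ell_k(f)\leq u_0/8+2\varepsilon$ if $j=k$. It remains to show that $u_0\leq(k+2)\varepsilon$ when $j=k$.

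Follow the walk as long as it agrees with the computation on input $k$. Divide the register vectors that occur after $i$ instructions by $2^i$. Let $n_l\leq k+i$ be the true content of counter $l$ at that moment. At $\beta$, let $n_1$ be the number of loops made so far. After this scaling, every arc preserves $u$ and each difference $\xi_l-n_lu$, and these differences start at zero. A jump of original norm $\kappa$ changes $u$ by at most $\kappa$, and each difference by at most $(1+k+i)2^{-i}\kappa\leq(k+1)\kappa$. Hence
\[
u\geq u_0-\varepsilon,\qquad|\xi_l-n_lu|\leq(k+1)\varepsilon,
\]
up to and including the input of the first wrong arc, if there is one.

The machine does not halt, so the walk either stops before reaching $\omega$ or takes a wrong branch. If it stops without having taken a wrong branch, its last output counts in the error, and $u\leq\varepsilon$. At the input of a wrong branch we have either $\xi_l=0$ and $n_l\geq1$, or $\xi_l\geq u$ and $n_l=0$. Then $u\leq|\xi_l-n_lu|\leq(k+1)\varepsilon$. In all cases $u_0\leq(k+2)\varepsilon$.
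\end{proof}

The next two sections share the following notation. Given a run $x^1,\dots,x^m$ of an elementary automaton, add the values $x^0=I_{e_1}x^1$ and $x^{m+1}=O_{e_m}x^m$ on the terminal arcs. For $0\leq j\leq m$, let $q_j$ be the vertex between $x^j$ and $x^{j+1}$. For each register $r$ of $q_j$ put
\[
\sigma_{jr}=x^j(P_r)=x^{j+1}(Q_r).
\]
Any three consecutive vertices $q_{j-1},q_j,q_{j+1}$ are distinct.

\section{\label{s:si}SI-games and the halting problem}

We first show that SI-games reproduce the runs of any elementary automaton. The players are the variables in $M$, a \emph{key} $z_r$ for each register $r$, and two \emph{sponsors} $q^-,q^+$ for each vertex $q$. For a register $r$ of $q$ we abbreviate $P=P_r$, $Q=Q_r$, $B=B_q$, $z=z_r$ and $R=P\cup Q\cup\{z\}$.

A game is \emph{admissible} if $c(M)=\sum_{a\in M}c(a)$ and, for every register,
\begin{gather*}
c(q^+)=c(Q\cup\{z,q^+\})=0,\qquad c(q^-)=c(P\cup\{z,q^-\})=0,\\
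c(R\cup B\cup\{q^+\})=c(R)+\sum_{a\in B}c(a)=\sum_{a\in P\cup B}c(a),\\
c(R\cup B\cup\{q^-\})=c(R)+\sum_{a\in B}c(a)=\sum_{a\in Q\cup B}c(a).
\end{gather*}
The admissible games form a linear subspace.

\begin{proposition}\label{p:sound}
Let $c$ be an admissible game generated by an SI-situation, real demands being admitted. Then the vector of stand-alone costs $c(a)$ of the nonterminal variables is a finite, possibly empty, sum of flows of runs.
\end{proposition}

\begin{proof}
Split every period into $n+1$ periods, with zero holding and backlogging costs between them. The first is a \emph{production period}, with the original setup and production costs and no demand. Each of the others is a \emph{demand period}, with the demand of one player and setup cost $\infty$. The game is unchanged.

For each coalition $S$ fix an optimal plan $A_S$, with profile $\mu_S$. Call a partition of $W$ \emph{tight} if the costs of its parts add up to $c(W)$. By Lemma \ref{l:basic}(i), the union of the plans of the parts of a tight partition is optimal for $W$. Moreover, its profile \emph{equals} the sum of their profiles in every period.

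Form a word by writing, in order of time, a letter $a$ of weight $\mu_a(t)$ whenever $a\in M$ and $\mu_a(t)>0$. Each period gives at most one letter. This is clear for a demand period. If a production period $t$ gives a letter, the tight partition of $M$ into singletons yields $K_t^M=\sum_{a\in M}\mu_a(t)$. Each positive term is $K_t^a\geq K_t^M$, so there is only one.

Fix a register $r$ of a vertex $q$. Let $J$ be the set of periods of the letters from $B$. The coalition $W=R\cup B\cup\{q^+\}$ has two tight partitions. The first consists of $Q\cup\{z,q^+\}$ and the singletons of $P\cup B$. The second consists of $R$, $\{q^+\}$ and the singletons of $B$. They give optimal plans $A_1,A_2$ for $W$, with profiles
\[
\nu_1=\sum_{a\in P\cup B}\mu_a,\qquad\nu_2=\mu_R+\sum_{a\in B}\mu_a.
\]

We claim that every $t\in J$ is a joint. Let $a\in B$ be its letter, and note that $A_a\subseteq A_1\cap A_2$. If $t$ is a production period, then $t\in A_a$ and $K_t^W=\nu_i(t)>0$ for $i=1,2$. By Lemma \ref{l:basic}(ii), $t$ is superfluous in neither plan, so it is a joint. If $t$ is a demand period, then $\nu_i(t)=\mu_a(t)$. For the source $s\in A_a$ that $a$ uses when alone, this gives
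\[
y_t^W(A_i)=\pi^{\{a\}}(s,t)\geq\pi^W(s,t)\geq y_t^W(A_i),\qquad i=1,2,
\]
and again $t$ is a joint.

Proposition \ref{p:splice} now gives $\sum_{a\in P}\mu_a(G)=\mu_R(G)$ for every $G\in\mathcal{G}(J)$. The same argument with $q^-$ gives $\sum_{a\in Q}\mu_a(G)=\mu_R(G)$. Each $q$-segment consists of all the letters outside $B$ in one such interval $G$. Hence the word has imbalance zero. The total weight of $a$ is $\|\mu_a\|=c(a)$, so Proposition \ref{p:word} completes the proof.
\end{proof}

For the converse, take a rational run, extended by $x^0$ and $x^{m+1}$. For a coalition $S$ and $0\leq j\leq m+1$, put $\phi_j(S)=0$ if $S$ contains $q_j^-$ or $q_{j-1}^+$, and $\phi_j(S)=x^j(S\cap M)$ otherwise. Sponsors with an index outside $\{0,\dots,m\}$ are disregarded. The \emph{game of the run} is defined as follows. If $S$ contains no key, $g(S)=\sum_j\phi_j(S)$. If it contains two or more keys, $g(S)=0$. If its only key is $z_r$, where $r$ is a register of $q$, then
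\begin{equation}\label{e:game}
g(S)=\sum_j\phi_j(S)-\sum_{j:\,q_j=q}\bigl(\phi_j(S)+\phi_{j+1}(S)-\sigma_{jr}\bigr)^+.
\end{equation}

\begin{proposition}\label{p:real}
The game $g$ of a rational run is an admissible SI-game, and $g(a)=\sum_jx_a^j$ for every $a\in M$.
\end{proposition}

\begin{proof}
The horizon consists of \emph{sites} $0,\dots,m+1$, with a single period, \emph{junction} $j$, between sites $j$ and $j+1$. A site has one main period and one extra period for each key. Holding and backlogging inside a site are free for everyone. The other data are as follows, unspecified demands being $0$ and unspecified costs $\infty$.
\begin{itemize}
\item In the main period of site $j$, each $a\in M$ has demand $x_a^j$. All players have setup cost $0$. The production cost is $0$ for $q_j^-$ and $q_{j-1}^+$, and $1$ for the rest.
\item In the extra period of a key, that key has setup cost $0$, and all other keys have production cost $0$.
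\item At junction $j$, for each register $r$ of $q_j$, the key $z_r$ has setup cost $\sigma_{jr}$ and production cost $0$. It can backlog from the junction to site $j$, and hold from the junction to site $j+1$, at no cost.
\end{itemize}

A coalition with two keys produces for free at every site. A coalition without keys pays $\phi_j(S)$ at site $j$. Suppose that $z_r$ is the only key, with $r$ a register of $q$. Goods cannot leave a site. The only new option is to pay $\sigma_{jr}$ instead of $\phi_j(S)+\phi_{j+1}(S)$ at a junction with $q_j=q$. No two such junctions are consecutive, so these choices are independent, and the cost is (\ref{e:game}). Thus $g$ is an SI-game with the stated stand-alone costs, and it is additive on $M$.

Consider a junction with $q_j=q$. The pair $(\phi_j(S),\phi_{j+1}(S))$ equals
\[
(\sigma_{jr},\sigma_{jr}),\qquad(\sigma_{jr},0),\qquad(0,0)
\]
for $S=R$, $S=R\cup B\cup\{q^+\}$ and $S=Q\cup\{z,q^+\}$, respectively. At sites adjacent to no such junction, only members of $B$ have demand. The three coalitions therefore have costs $\sum_{a\in P}g(a)$, $\sum_{a\in P\cup B}g(a)$ and $0$. Also $g(q^+)=0$. The equations for $q^-$ follow symmetrically.
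\end{proof}

These propositions show that a linear section of the cone of SI-games can encode a computation. For the recognition problem we need more: the cost of \emph{every} coalition must be written down without knowing the computation. We do this by absorbing the unknown part into a large multiple of known runs.

\begin{theorem}\label{t:rec}
There is $n_0$ such that, for every fixed $n\geq n_0$, the set of integer-valued SI-games with $n$ players is r.e.-complete. In particular, no algorithm decides whether such a game is an SI-game.
\end{theorem}

\begin{proof}
For a given horizon and given demands, the existence of costs that generate $c$ is decidable by Tarski's theorem. So the set is recursively enumerable.

Use the elementary automaton $\Pi_{1/2}'$ of Lemma \ref{l:elem}, and let $n_0$ be the number of its players. By adding null players, it suffices to reduce $H$ to the case $n=n_0$.

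For $k\in H$, let $g_k^*$ and $g_k$ be the games of the marked and unmarked runs with $u=1$, transferred to $\Pi_{1/2}'$. The two runs differ only on the three arcs that replace (c). Each term in the definition of the game of a run depends on at most two consecutive vectors and their arcs. Hence, after cancellation,
\[
\eta_k=g_k^*-g_k
\]
involves only those three positions, the preceding one and the following one. These data are determined by $k$ and by the first instruction executed on input $k$. The same finite expression thus defines a rational game $\eta_k$ for \emph{every} $k\geq0$, and $\eta_k$ is computable from $k$.

The games $g_k$ with $k\in H$ span a finite-dimensional space. Fix a basis $g^1,\dots,g^d$ of it among them, and write $g_k=\sum_i\theta_{ki}g^i$. By Lemmas \ref{l:mach}(ii) and \ref{l:elem}(i), all values of $g_k$ are $O((k+1)^2)$. So there is an integer $C$ with $|\theta_{ki}|\leq C(k+1)^2$ for all $k\in H$ and all $i$. For every $k\geq0$ define the computable rational game
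\[
c_k=\eta_k+C(k+1)^2\,(g^1+\dots+g^d).
\]
We claim that $k\in H$ if and only if $c_k$ is an admissible SI-game and
\begin{equation}\label{e:mom}
(c_k(1),c_k(2),c_k(3))=(1,2^{-k},4^{-k}).
\end{equation}

(Only if) For $k\in H$,
\[
c_k=g_k^*+\sum_i\bigl(C(k+1)^2-\theta_{ki}\bigr)g^i
\]
is a non-negative combination of admissible SI-games. The games $g^i$ come from unmarked runs, so (\ref{e:mom}) holds.

(If) By Proposition \ref{p:sound} and Lemmas \ref{l:elem}(ii) and \ref{l:mach}(i), there are $u_i>0$ and $k_i\in H$ with
\[
(1,2^{-k},4^{-k})=\sum_iu_i\,(1,2^{-k_i},4^{-k_i}).
\]
Then $\sum_iu_i=1$ and $\sum_iu_i(2^{-k_i}-2^{-k})^2=0$. Hence $k=k_1\in H$.

The reduction computes $c_k$ and checks admissibility and (\ref{e:mom}). If both hold, it outputs an integer-valued positive multiple of $c_k$. Otherwise it outputs a game with a negative value. The output is an SI-game exactly when $k\in H$.
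\end{proof}

\begin{remark}
The basis and the integer $C$ are finitely many constants independent of $k$. Their existence is all that the reduction needs, and we do not compute them. Note also that total balancedness is decidable and holds for all SI-games (Guardiola et al. 2021). So recognition remains undecidable among totally balanced games.
\end{remark}

\begin{corollary}\label{c:rec}
Let $n\geq n_0$.
\begin{enumerate}
\item[(i)] There is no computable function $\tau$ on the integer-valued $n$-player games such that each SI-game $c$ among them can be generated with at most $\tau(c)$ periods.
\item[(ii)] The cone of $n$-player SI-games is not semialgebraic.
\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to take $n=n_0$. Proposition \ref{p:sound} admits real demands. So, given $\tau$, we would have $k\in H$ if and only if the output $c$ of the reduction is generated with real demands and at most $\tau(c)$ periods. Tarski's theorem decides this, a contradiction.

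For (ii), let $X$ be the set of real $t$ such that $(c(1),c(2),c(3))=(1,t,t^2)$ for some admissible SI-game $c$. The preceding proof shows that $2^{-k}\in X$ if and only if $k\in H$. If the cone were semialgebraic, $X$ would be a finite union of points and intervals. Then $H$ would be finite or cofinite, which it is not.
\end{proof}

\section{\label{s:els}Linear inequalities for ELS-games}

The construction above depends on technology sharing and backlogging. We now dispense with both. Runs will only be realized in the limit, so we need the error bounds of Sections \ref{s:splice} and \ref{s:aut}.

Fix an elementary automaton. The players are now the variables $a\in M$, a \emph{twin} $a'$ of each, and the keys $z_r$. For each register we keep the notation $P,Q,B,z,R$. Let $\Delta(c)$ be the sum of the following linear forms:
\begin{align}
&\sum_{a\in M}c(a)-c(M),\label{d0}\\
&2c(\{a,a'\})-c(a)-c(a')\qquad(a\in M),\label{d1}\\
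&\sum_{i\in W}c(i)-c(W),\qquad c(R)+\sum_{a\in B}c(a)-c(W).\label{d2}
\end{align}
The forms (\ref{d2}) are taken for every register and for both $W=P\cup B\cup\{z\}$ and $W=Q\cup B\cup\{z\}$. By Lemma \ref{l:basic}(i), common-cost games are monotone and subadditive, so all these forms are non-negative on them. Below, the constants in $O(\Delta)$ depend only on the automaton.

\begin{proposition}\label{p:robust}
Let $c$ be a common-cost game and $\Delta=\Delta(c)$. There are finitely many trajectories, with total error $O(\Delta)$, whose total flow on each nonterminal variable $a$ is $c(a)+O(\Delta)$.
\end{proposition}

\begin{proof}
For $a\in M$, let $A_a$ be an optimal plan for the pair $\{a,a'\}$, with profile $\mu_a$. Write $\|\mu_a\|=\kappa+v+v'$, where $\kappa$ is the total setup cost and $v,v'$ are the variable costs of serving $a$ and $a'$. Then $c(a)\leq\kappa+v$ and $c(a')\leq\kappa+v'$, so (\ref{d1}) gives $v+v'\leq\Delta$. With monotonicity it also gives $0\leq\|\mu_a\|-c(a)\leq\Delta$. Thus, up to $O(\Delta)$ in norm, $\mu_a$ consists of setup costs and has total $c(a)$.

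For each register fix optimal plans $A_z,A_R$ for $\{z\}$ and $R$, with profiles $\mu_z,\mu_R$. For each of its two coalitions $W$ consider the plans
\[
A_1=\bigcup_{i\in W}A_i,\qquad A_2=A_R\cup\bigcup_{a\in B}A_a.
\]
By Lemma \ref{l:basic}(i), their profiles for $W$ satisfy
\begin{equation}\label{e:prof}
\nu_1\leq\sum_{i\in W}\mu_i,\qquad\nu_2\leq\mu_R+\sum_{a\in B}\mu_a.
\end{equation}
The left sides have norm at least $c(W)$. By (\ref{d2}), the right sides have norm at most $c(W)+O(\Delta)$. So both plans are optimal up to $O(\Delta)$, and the two sides of each inequality differ by $O(\Delta)$ in norm.

Call a period \emph{bad} if it is superfluous in one of the plans $A_1,A_2$, for some register and some $W$, or if it belongs to $A_a$ for two different $a\in M$. The periods of the first kind have total setup cost $O(\Delta)$ by Lemma \ref{l:basic}(ii). The plan $\bigcup_{a\in M}A_a$ for $M$ shows that those of the second kind have total setup cost at most $\sum_{a\in M}\|\mu_a\|-c(M)$. This is $O(\Delta)$ by (\ref{d0}).

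Form a word by writing, in order of time, a letter $a\in M$ of weight $K_t$ for each $t\in A_a$ that is not bad. As a vector indexed by time, the weight of $a$ differs from $\mu_a$ by $O(\Delta)$ in norm.

Fix a register, and let $J$ be the set of periods of the letters from $B$. For either $W$, these periods lie in $A_1\cap A_2$ and are superfluous in neither plan. Hence they are joints. Proposition \ref{p:splice} and (\ref{e:prof}) give
\[
\sum_{G\in\mathcal{G}(J)}\Bigl|\sum_{a\in X}\mu_a(G)+\mu_z(G)-\mu_R(G)\Bigr|=O(\Delta)
\]
for $X=P$ and for $X=Q$. By the triangle inequality,
\[
\sum_{G\in\mathcal{G}(J)}\Bigl|\sum_{a\in P}\mu_a(G)-\sum_{a\in Q}\mu_a(G)\Bigr|=O(\Delta).
\]
So the word has imbalance $O(\Delta)$, and Proposition \ref{p:word} applies.
\end{proof}

\begin{proposition}\label{p:limit}
For every run there is a game $\gamma$, which is a limit of ELS-games with zero holding costs, such that $\Delta(\gamma)=0$ and $\gamma(a)=\sum_jx_a^j$ for every $a\in M$.
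\end{proposition}

\begin{proof}
Let $\Lambda=\sum_{j=0}^{m+1}\|x^j\|$. We place weighted points on a line. First place groups $0,\dots,m+1$ in this order. Group $j$ has one point for each variable $a$ of the arc of $x^j$. This point has weight $x_a^j$ and is owned by both $a$ and $a'$.

For $0\leq j\leq m$ and each register $r$ of $q_j$, add a left and a right point, both of weight $\Lambda$ and owned by $z_r$. The left points with index $j$ come immediately before group $j$. The right points with index $j$ come immediately after group $j+1$, with the registers in the same order.

The following intervals are available. Each point is an interval whose cost is its weight. The \emph{long interval} $L_{jr}$ runs from the left point to the right point of $(j,r)$ and costs $2\Lambda+\sigma_{jr}$. Let $\gamma(S)$ be the least cost of a family of intervals covering all points that have an owner in $S$.

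\emph{The game $\gamma$ is a limit of ELS-games.} Number the points from left to right and let $\theta$ be a large integer. Give point $i$ a period with setup cost $\infty$, in which each of its owners has demand $\theta^{2i}$. For each available interval $[i,i']$, insert a period without demand just before that of point $i$. Its setup cost is the cost of the interval, and its production cost is $\theta^{-2i'-1}$. Holding is free and backlogging is forbidden. From this period, a point to the left of $i$ cannot be served. Serving a point of $[i,i']$ costs at most $2/\theta$, and serving a point to the right of $i'$ costs at least $\theta$. So these ELS-games converge to $\gamma$ as $\theta\to\infty$. In particular, the forms (\ref{d0})--(\ref{d2}) are non-negative at $\gamma$.

\emph{These forms vanish at $\gamma$.} This is clear for (\ref{d1}). The interval $L_{jr}$ contains groups $j$ and $j+1$ and exactly two points of $z_r$. It contains one point of every other key of $q_j$, one point of each key of $q_{j-1}$ and $q_{j+1}$ (when these vertices exist), and nothing else. Since the three vertices are distinct, no key other than $z_r$ has two points in it.

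Let $W$ be either $M$ or one of the two coalitions in (\ref{d2}) for a register $r$ of a vertex $q$. In the latter case the points of $W$ in an interval $L_{jr}$ have weight exactly $2\Lambda+\sigma_{jr}$. In every other long interval, and in all of them when $W=M$, they have weight at most $2\Lambda$. So no interval costs less than the weight of the points of $W$ that it covers. Hence, for $S\subseteq W$, $\gamma(S)$ is the total weight of the points of $S$. This gives the stated values $\gamma(a)$, and shows that (\ref{d0}) and the first form in (\ref{d2}) vanish.

Finally, the intervals $L_{jr}$ with $q_j=q$ cover all points of $R$. Their total cost is $\gamma(z)+\sum_{a\in X}\gamma(a)$, both for $X=P$ and for $X=Q$. So the second form in (\ref{d2}) is at most zero, and it vanishes too.
\end{proof}

\begin{theorem}\label{t:ineq}
There is $n_1$ such that, for every fixed $n\geq n_1$, one can compute from $k$ a linear form $F_k$ on $n$-player games, with integer coefficients, such that:
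\begin{enumerate}
\item[(i)] if $k\notin H$, then $F_k(c)\geq0$ for every common-cost game $c$;
\item[(ii)] if $k\in H$, then $F_k(c)<0$ for some ELS-game $c$ with zero holding costs.
\end{enumerate}
Consequently, it is undecidable whether a linear inequality with integer coefficients holds for all $n$-player ELS-games. The same is true for common-cost games.
\end{theorem}

\begin{proof}
Use the elementary automaton $\Pi_2'$, and let $n_1$ be the number of its players. Further players are ignored.

Let $k\notin H$ and let $c$ be a common-cost game. Apply Lemmas \ref{l:elem}(ii) and \ref{l:mach}(iii) to each trajectory of Proposition \ref{p:robust}, and add. As $\ell_k$ is linear with coefficients bounded by $2$, we obtain
\[
\ell_k(c(1),c(2),c(3))\leq C(k+3)\Delta(c),
\]
where the integer $C$ depends only on the automaton. For every $k$, define
\[
F_k(c)=8\cdot4^k\bigl(C(k+3)\Delta(c)-\ell_k(c(1),c(2),c(3))\bigr).
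\]
This form has integer coefficients and satisfies (i).

If $k\in H$, apply Proposition \ref{p:limit} to the marked run with $u=1$. We get $\Delta(\gamma)=0$ and $(\gamma(1),\gamma(2),\gamma(3))=(1,2^{-k},4^{-k})$. By (\ref{e:ell}), $F_k(\gamma)=-1$, and (ii) follows by continuity.
\end{proof}

\begin{corollary}\label{c:ineq}
For $n\geq n_1$, neither the cone of $n$-player ELS-games nor its closure is semialgebraic. The same holds for common-cost games.
\end{corollary}

\begin{proof}
Let $X$ be the set of real $t$ such that some game $c$ in the closure has $\Delta(c)=0$ and $(c(1),c(2),c(3))=(1,t,t^2)$. By the preceding proof, $2^{-k}\in X$ if and only if $k\in H$. As in Corollary \ref{c:rec}, the closure is not semialgebraic. Since closures of semialgebraic sets are semialgebraic, neither is the cone.
\end{proof}

\section{Concluding Remarks}

We have asked whether the description of PI-games in Guardiola et al. (2008) has a counterpart with setup costs, and the answer is negative for large enough numbers of players. The cost of any coalition in a given situation is easy to compute, and the core is never empty. Even so, SI-games cannot be recognized by an algorithm, and the linear inequalities valid for ELS-games cannot be listed by one. The last statement follows from Theorem \ref{t:ineq}, because the complement of $H$ is not recursively enumerable.

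Three questions remain. First, Theorem \ref{t:rec} uses technology sharing and backlogging, and we have not proved that \emph{recognizing} ELS-games is undecidable. Second, our values of $n_0$ and $n_1$ are large, and it would be useful to know for how many players the cones are still polyhedral. Third, both constructions need costs that vary over time, so the model with stationary costs may yet admit a finite characterization.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Chen X, Zhang J (2016) Duality approaches to economic lot-sizing games. Prod Oper Manage 25:1203--1215
\item Cs\'{o}ka P, Herings PJJ, K\'{o}czy L\'{A} (2009) Stable allocations of risk. Games Econ Behav 67:266--276
\item Gopaladesikan M, Uhan NA, Zou J (2012) A primal-dual algorithm for computing a cost allocation in the core of economic lot-sizing games. Oper Res Lett 40:453--458
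\item Grabisch M, Tiwary HR (2026) Polyhedral methods for cooperative games: small lifts and hard faces. arXiv:2609.24593
\item Guardiola LA, Meca A, Puerto J (2008) Production-inventory games and PMAS-games: characterizations of the Owen point. Math Social Sci 56:96--108
\item Guardiola LA, Meca A, Puerto J (2009) Production-inventory games: a new class of totally balanced combinatorial optimization games. Games Econ Behav 65:205--219
\item Guardiola LA, Meca A, Puerto J (2021) Cooperation in lot-sizing problems with heterogeneous costs: the effect of consolidated periods. arXiv:2103.09086
\item Hatami H, Norine S (2011) Undecidability of linear inequalities in graph homomorphism densities. J Amer Math Soc 24:547--565
\item Kalai E, Zemel E (1982) Totally balanced games and games of flow. Math Oper Res 7:476--478
\item Koiran P, Cosnard M, Garzon M (1994) Computability with low-dimensional dynamical systems. Theoret Comput Sci 132:113--128
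\item Li CT (2023) Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans Inform Theory 69:3493--3510
\item Minsky ML (1967) Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs
\item Norde H, Reijnierse H (2002) A dual description of the class of games with a population monotonic allocation scheme. Games Econ Behav 41:322--343
\item Peterson JL (1981) Petri Net Theory and the Modeling of Systems. Prentice-Hall, Englewood Cliffs
\item Shapley LS, Shubik M (1969) On market games. J Econ Theory 1:9--25
\item Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games Econ Behav 2:378--394
\item Tarski A (1951) A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley
\item Van den Heuvel W, Borm P, Hamers H (2007) Economic lot-sizing games. European J Oper Res 176:1117--1130
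\item Wagner HM, Whitin TM (1958) Dynamic version of the economic lot size model. Manage Sci 5:89--96
\item Xu D, Yang R (2009) A cost-sharing method for an economic lot-sizing game. Oper Res Lett 37:107--110
\item Zangwill WI (1969) A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. Manage Sci 15:506--527
\end{list}

\end{document}
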